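# Assembling 2-Monotone Lower Probabilities on a Chain Is 2-EXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilities or belief functions that agree on the overlaps of a junction tree always have a joint of the same kind. This paper shows that for 2-monotone lower probabilities, deciding whether such a joint exists is 2-EXPTIME-complete. This holds on a chain of variables with a fixed number of values, even when every local model but one is a belief function. For a stationary chain the question is undecidable. Both results hold for every finite order of monotonicity $k\ge2$.

## 1 Introduction

A lower probability $\underline P$ on a finite space $\Omega$ is a nondecreasing set function with $\underline P(\emptyset)=0$ and $\underline P(\Omega)=1$. It is *2-monotone* if

$$\underline P(A)+\underline P(B)\le \underline P(A\cup B)+\underline P(A\cap B)$$

for all events $A,B$. Inclusion-exclusion inequalities of higher order define the $k$-monotone lower probabilities, and those that satisfy all of them are the belief functions. Order two is of particular interest because it suffices for lower expectations and posterior bounds to have exact closed forms.

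A model with many variables has to be built from small parts. For ordinary probability this rests on a theorem of Vorob'ev [17]: distributions on the cliques of a junction tree that agree on the separators are the marginals of a joint distribution. Chrisman [7] brought junction trees to 2-monotone lower probabilities. His propagation algorithm starts from a 2-monotone joint that is already available in factored form, and he identified the construction of joints from local components as a central unsolved problem. His Theorem 3 combines consistent local potentials into a joint Möbius assignment, but does not say that the result is 2-monotone. This leaves a basic question. *When do consistent 2-monotone marginals have a 2-monotone joint of any form?*

Earlier work gives positive answers for both smaller and larger classes. Consistent belief functions can be composed along a junction tree [9], and so can general coherent models [12]. Within the 2-monotone class, the usual independent products can lose the property [8], but Bérczi et al. [1] proved that marginals on *disjoint* sets of variables always have a 2-monotone joint. On the negative side, matroids and polymatroids need not have amalgams [10, 14], so some failure on overlapping variables is to be expected. Obstructions to extending a partial function to a submodular one can be exponentially large [16], and extension to a coverage function is NP-complete [4]. These extension problems allow arbitrary families of sets and have no tree structure. The existence of iterated matroid tensor products of all orders is undecidable [2], but that problem prescribes the values of products of sets throughout the joint space. Inference in credal trees under strong independence is NP-hard [11]. Finally, tilings lead to undecidable questions about stationary marginals of ordinary probabilities in two dimensions [13, 18], while in one dimension a Markov chain always solves the problem. We know of no earlier classification of the marginal problem for 2-monotone lower probabilities on a tree.

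This paper determines its complexity. The problem can be solved by ignoring the graph and writing a linear program with one unknown for each event of the joint space. For $N$ variables this takes time $2^{2^{O(N)}}$. We prove, with no complexity-theoretic assumption, that time $2^{2^{\Omega(N)}}$ is necessary even on a chain. If the same marginal is to be repeated along an infinite chain, there is no algorithm at all. The reason is that negative Möbius mass lets a single clique force two set functions to agree on every event of the whole chain.

## 2 Lower Probability

An *assignment* on a finite set $G$ is a real function $m$ on the nonempty subsets of $G$. Its *focal sets* are those on which it is nonzero, and $\delta(L)$ denotes unit mass on $L$. Put

$$\underline m(B)=\sum_{L\subseteq B}m(L),\qquad \overline m(A)=\sum_{L\cap A\ne\emptyset}m(L),\qquad \|m\|=\sum_L|m(L)|.$$

The *total mass* is $\underline m(G)$, and $\overline m(A)=\underline m(G)-\underline m(G\setminus A)$. By Möbius inversion, every set function vanishing at $\emptyset$ is $\underline m$ for exactly one $m$. We work with arbitrary total mass and normalize at the end.

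The assignment $m$ is *$k$-monotone* if

$$\sum_{J\subseteq L\subseteq B}m(L)\ge0\qquad\text{whenever } J\subseteq B\subseteq G,\quad 1\le|J|\le k. \tag{1}$$

For $k\geq2$ this is equivalent to $\underline m$ being nondecreasing and $k$-monotone in the usual sense [6]. Belief functions correspond to $m\ge0$. For $|J|=1,2$ the sums in (1) are the first and second differences of $\underline m$. So $m$ is 2-monotone exactly when $\underline m$ is nondecreasing and supermodular, or equivalently when $\overline m$ is nondecreasing and submodular.

Let $m$ be 2-monotone. The increment

$$\overline m(A/B)=\overline m(A\cup B)-\overline m(B)$$

is nonnegative, subadditive in $A$, and nonincreasing in $B$. We say that $B$ *spans* $A$ if it is zero. In that case, for every $D$,

$$\overline m(A/D)\le\overline m(B/D),\qquad \overline m(D/B)\le\overline m(D/A). \tag{2}$$

A set $D$ is *null* if $\overline m(D)=0$. Unions of null sets are null. If $D$ is null then $\overline m(A)=\overline m(A\setminus D)$ for all $A$, so no focal set meets $D$.

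We say that $m$ *dominates* $m'$, and write $m\succeq m'$, if $m-m'$ is 1-monotone. Equivalently, $\overline m-\overline{m'}$ is nondecreasing. This is the strong map order of matroid theory, where Lemmas 1 and 3 below are standard.

**Lemma 1** *Let $m\succeq m'$ be 2-monotone. Then $\overline m(A/B)\ge\overline{m'}(A/B)$ for all $A,B$, so null sets and spanning relations pass from $m$ to $m'$. If $\overline m(D)=\overline{m'}(D)$, then $\overline m$ and $\overline{m'}$ agree on every subset of $D$.*

*Proof.* The difference $\overline m-\overline{m'}$ is nondecreasing and vanishes at $\emptyset$. ∎

The *trace* of $m'$ on $D\subseteq G$ gives each nonempty $L\subseteq D$ the mass $\sum_{L'\cap D=L}m'(L')$.

**Lemma 2** *Let $m,m'\ge0$. Either of the following implies $m\succeq m'$.*

*(a) For some $M$, every focal set of $m'$ is a union of sets $L$ with $m(L)\ge M$, and $\overline{m'}(\{g\})\le M$ for all $g$.*

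*(b) For some partition of $G$, the trace of $m'$ on each part is at most $m$.*

*Proof.* Compare the sums (1) for $J=\{g\}$. In (a), the sum for $m'$ is at most $M$, and if it is positive then the sum for $m$ is at least $M$. In (b), intersecting a set with the part containing $g$ preserves the condition $g\in L\subseteq B$. ∎

A function $\kappa$ on $G$ is *precise* under $m$ if $\sum_\sigma\overline m(\kappa^{-1}(\sigma))=\overline m(G)$. This holds whenever $\kappa$ is constant on each focal set.

**Lemma 3** *Let $m$ be 2-monotone and let $\kappa=(\kappa_1,\dots,\kappa_n)$, with each $\kappa_i$ precise. If $B$ spans $A$, then $B\cap\kappa^{-1}(Y)$ spans $A\cap\kappa^{-1}(Y)$ for every set $Y$ of values of $\kappa$.*

*Proof.* By submodularity, $\sum_\sigma\overline m(D\cap\kappa_i^{-1}(\sigma))-\overline m(D)$ is nondecreasing in $D$. It vanishes at $\emptyset$ and $G$, and hence everywhere. Applying this for each $i$ gives $\overline m(D)=\sum_w\overline m(D\cap\kappa^{-1}(w))$. Thus

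$$0=\overline m(A/B)=\sum_w\overline m\big(A\cap\kappa^{-1}(w)\,/\,B\cap\kappa^{-1}(w)\big).$$

Every term is therefore zero. Now sum over $w\in Y$. ∎

In other words, if each letter of a word is precise, a spanning relation between two sets holds word by word.

## 3 Joint Lower Probability

The *image* of $m$ under a map $\pi$ is $(\pi m)(A)=\sum_{\pi(L)=A}m(L)$. Its lower and upper values at $A$ are those of $m$ at $\pi^{-1}(A)$. Images preserve $k$-monotonicity and nonnegativity, and do not increase $\|\cdot\|$.

Let $x_1,\dots,x_N$ take values in a finite alphabet $\Sigma$, and let $\pi_i$ be the projection onto $(x_i,x_{i+1})$. A *table* is an assignment on $\Sigma^2$. Tables $\phi_1,\dots,\phi_{N-1}$ are *consistent* if the second marginal of each equals the first marginal of the next. A *joint* is an assignment $m$ on $\Sigma^N$ with $\pi_im=\phi_i$ for all $i$. As inputs to an algorithm, tables have total mass one and are listed in full, with rational entries in binary.

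We first recall the known positive results [7, 9, 12].

**Proposition 1** *Consistent nonnegative tables have a nonnegative joint. Consistent 2-monotone tables of mass one have a joint whose lower function is the lower envelope of a set of distributions.*

*Proof.* For the first claim, normalize the tables. Form a Markov chain of sets $L_1,\dots,L_{N-1}$ in which $L_i$ has law $\phi_i$ and the second projection of $L_i$ equals the first projection of $L_{i+1}$. The random set $\bigcap_i\pi_i^{-1}(L_i)$ projects onto every $L_i$.

For the second, recall that the minimum expectation over the core of a 2-monotone lower probability is its Choquet integral [15]. Hence the core of a marginal is the marginal of the core. Any distribution in the core of one table thus extends to a Markov chain with all pair marginals in their cores. Take the envelope of these chains. ∎

The main results concern the classes in between.

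**Theorem 1 (Finite chains)** *For every integer $k\ge2$ there are a finite alphabet $\Sigma$ and an $\varepsilon>0$ with the following properties. Deciding whether consistent $k$-monotone tables over $\Sigma$ have a $k$-monotone joint is 2-EXPTIME-complete under polynomial-time many-one reductions. This remains true when the entries have $O(N)$ bits and $\phi_2,\dots,\phi_{N-1}$ are belief functions. On these instances, every deterministic algorithm has worst-case time greater than $2^{2^{\varepsilon N}}$ for infinitely many $N$.*

By Proposition 1, the tables $\phi_2,\dots,\phi_{N-1}$ in these instances always have a joint. Attaching one more table of fixed dimensions creates the whole difficulty.

**Theorem 2 (Stationary chains)** *For every integer $k\ge2$ the following problem is undecidable. Given a finite alphabet and a $k$-monotone table $\phi$ whose two marginals are equal, do the tables $\phi_1=\dots=\phi_{N-1}=\phi$ have a $k$-monotone joint for every $N$?*

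By averaging over shifts and taking a limit, this is the same as asking whether $\phi$ is the pair marginal of a stationary $k$-monotone lower probability on the cylinder events of $\Sigma^{\mathbb Z}$.

Both theorems concern exact marginals. At order two, a fixed tolerance makes the problem local.

**Proposition 2** *Let $2\le r\le N$ and let the tables have mass one. Suppose the tables within every run of $r$ consecutive variables have a 2-monotone joint. Then some 2-monotone lower probability on $\Sigma^N$ matches every table to within $1/r$ on every event.*

*Proof.* We cut and average, as in [18]. Fix a residue modulo $r$ and delete the edges $(x_i,x_{i+1})$ with $i$ in that class. Each remaining block has a 2-monotone joint. Any two 2-monotone lower probabilities are the marginals of a 2-monotone lower probability on the product space [1, Theorem 3.3], so the blocks can be joined. Average over the $r$ residues. Each table is reproduced exactly for all but one of them. ∎

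## 4 Layered Decomposition

### 4.1 Layers

Let $Z$ be a finite set of *controls*, disjoint from $G$. For an assignment $F$ on $G\cup Z$ and $S\subseteq Z$, the *layer* $F_S$ is the assignment on $G$ given by

$$\underline{F_S}(B)=\underline F(B\cup S)-\underline F(S).$$

Conversely, let $(m_S)_{S\subseteq Z}$ be nonnegative assignments on $G$, each of total mass at most $K$. Their *stack* is the assignment $F$ defined by

$$\underline F(B\cup S)=\underline{m_S}(B)+K(2^{|S|}-1),\qquad B\subseteq G,\ S\subseteq Z. \tag{3}$$

Its layers are the $m_S$.

**Lemma 4** *(I) If $F$ is 2-monotone, its layers are 2-monotone and $F_{S'}\succeq F_S$ whenever $S\subseteq S'$.*

*(II) A stack satisfies $\|F\|\le2\cdot3^{|Z|}K$. It is 2-monotone if $m_{S\cup\{z\}}\succeq m_S$ for all $S$ and $z$.*

*Proof.* Part (I) follows from monotonicity and supermodularity of $\underline F$. In particular, $\underline F(B\cup S')-\underline F(B\cup S)$ is nondecreasing in $B$.

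For (II), inverting (3) gives $F(S)=K$ for nonempty $S\subseteq Z$, and

$$F(L\cup S)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}m_{S'}(L)$$

for nonempty $L\subseteq G$. This proves the norm bound.

Assume the dominations. First and second differences of $\underline F$ in elements of $G$ are nonnegative because $m_S\ge0$. First differences in a control, and mixed second differences, are nonnegative by domination. The second difference in two controls $z,z'\notin S$ is

$$\big(\underline{m_{S\cup\{z,z'\}}}(B)-\underline{m_{S\cup\{z\}}}(B)\big)+\underline{m_S}(B)+\big(K2^{|S|}-\underline{m_{S\cup\{z'\}}}(B)\big),$$

and all three terms are nonnegative. ∎

A 2-monotone joint can therefore hold several set functions, related by domination. By Lemma 1, one equality between two of its layers, which a table can specify, forces equalities on events that no table sees.

### 4.2 Higher Orders

The next lemma reduces every finite order to order two. Fix $k\ge2$ and $V>0$, and add a set $Y$ of $k-2$ new letters to $\Sigma$. Identify each $y\in Y$ with the constant word $y\cdots y$ of whatever length is in use. For a table $\phi$ put

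$$\phi^{(k)}=\sum_{\emptyset\ne L\subseteq\Sigma^2}\Big(\phi(L)\,\delta(L\cup Y)+V\sum_{y\in Y}\delta\big(L\cup(Y\setminus\{y\})\big)\Big).$$

The table with constant value $V$ has two equal marginals, by symmetry. So this operation preserves consistency. It also preserves nonnegativity.

**Lemma 5** *(I) If the $\phi_i^{(k)}$ have a $k$-monotone joint, then the $\phi_i$ have a 2-monotone joint.*

*(II) If the $\phi_i$ have a 2-monotone joint $m$ with $\|m\|\le V$, then the $\phi_i^{(k)}$ have a $k$-monotone joint.*

*Proof.* (I) Let $F$ be the joint. Every word outside $\Sigma^N\cup Y$ contains a null adjacent pair, so all focal sets lie in $\Sigma^N\cup Y$. Put $m(L)=F(L\cup Y)$ for nonempty $L\subseteq\Sigma^N$. Then $\pi_im=\phi_i$. Condition (1) for $F$, applied to $J\cup Y\subseteq B\cup Y$ with $|J|\le2$, shows that $m$ is 2-monotone.

(II) Let $|m|$ be the pointwise absolute value of $m$. The tables $L\mapsto V-(\pi_i|m|)(L)$ are nonnegative and consistent, so they have a nonnegative joint by Proposition 1. Adding $|m|$ to it gives an assignment $\lambda\ge|m|$ all of whose pair marginals are constantly $V$. Then

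$$F=\sum_L m(L)\,\delta(L\cup Y)+\sum_{y\in Y}\sum_L\lambda(L)\,\delta\big(L\cup(Y\setminus\{y\})\big)$$

is a joint of the $\phi_i^{(k)}$. To verify (1) we may assume $J\subseteq\Sigma^N\cup Y$, and there are three cases.

1. If $Y\not\subseteq B$, only the nonnegative second sum contributes.
2. Suppose $Y\subseteq B$ and some $y\in Y$ is not in $J$. Each contributing term $m(L)$ is then accompanied by the term $\lambda(L)\ge|m(L)|$ for this $y$.
3. If $Y\subseteq J$, the sum is $\sum_{J\setminus Y\subseteq L\subseteq B}m(L)$, where $|J\setminus Y|\le2$. It is nonnegative because $m$ is 2-monotone. (When $J=Y$ it is a value of $\underline m$.) ∎

Taking $N=2$ in (II) shows that $\phi^{(k)}$ is $k$-monotone whenever $\phi$ is 2-monotone and $\|\phi\|\le V$.

## 5 Finite Chains

This section proves Theorem 1. The upper bound is linear programming: the inequalities (1) and the marginal equations form a system with $2^{2^{O(N)}}$ unknowns and constraints. For the lower bound, events of the joint space will represent configurations of a machine with an exponentially long tape.

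### 5.1 Configurations as Sets

Let $\mathcal L$ consist of the triples $(\mathcal M,x,1^t)$ such that the deterministic machine $\mathcal M$ accepts $x$ within $2^{2^t}$ steps. This language is 2-EXPTIME-complete and is decidable in time $2^{2^{O(n)}}$ on inputs of length $n$. By the time hierarchy theorem, for some $c>0$ it is not decidable in time $2^{2^{cn}}$.

For space bounds $s(n)\ge\log n$, deterministic time $2^{O(s)}$ equals alternating space $O(s)$ [5]. Fix, then, an alternating one-tape machine that decides $\mathcal L$ on a tape of $2^\ell$ cells, where $n+2\le\ell=O(n)$. Let $Q$ be its state set and $\Gamma$ its tape alphabet. We may assume the following.

- Every branch halts, and the head never leaves the tape.
- Every nonhalting state $q$ and symbol $s$ have two instructions $(q,s)\to(q',s',d)$, numbered 0 and 1, with $d=\pm1$.
- Initially the head is at cell 0, the first and last cells hold end markers, the $i$th input symbol is in cell $2^i$, and all other cells are blank. The machine begins by gathering its input.

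Regard the tape as cyclic, and give the accepting state the instructions $(q,s)\to(q,s,1)$. The rejecting state has none. For $j=0,1$, *list $j$* consists of all instructions of the existential and accepting states, together with the instructions numbered $j$ of the universal states. The two lists have the same length.

Let $\alpha_1,\alpha_2,\bot$ be new labels, and put

$$W=\mathbb Z_{2^\ell}\times\big(\Gamma\sqcup Q\sqcup\{\alpha_1,\alpha_2,\bot\}\big),\qquad U_i=\mathbb Z_{2^\ell}\times\{\alpha_i\}.$$

Consider a configuration in state $q$ whose symbol $u$ cells to the right of the head is $\tau(u)$. Its *code* is

$$\{(u,\tau(u)):u\in\mathbb Z_{2^\ell}\}\ \cup\ \big(\mathbb Z_{2^\ell}\times\{q,\alpha_1,\alpha_2\}\big).$$

Let $C$ be the code of the initial configuration. To each instruction $(q,s)\to(q',s',d)$ associate the map $\psi:W\to W$,

$$\psi(u,\lambda)=\begin{cases}(u+d,\lambda)&\text{if }\lambda\in\Gamma\text{ and }u+d\ne0,\\ (0,\alpha_1)&\text{if }\lambda=q',\text{ or if }\lambda=s'\text{ and }u+d=0,\\ (0,q)&\text{if }\lambda=\alpha_1,\\ (0,s)&\text{if }\lambda=\alpha_2,\\ (0,\bot)&\text{otherwise.}\end{cases}$$

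Let $X$ be a code. If the instruction applies to its configuration, then $\psi^{-1}(X)$ is the code of the successor. If it does not apply, then $\psi^{-1}(X)$ is disjoint from $U_1$ or from $U_2$.

**Definition 1** *A family of subsets of $W$ is safe if every member $X$ meets both $U_1$ and $U_2$, and each of the two lists contains a map $\psi$ for which $\psi^{-1}(X)$ is again a member.*

**Lemma 6** *The machine accepts if and only if $C$ belongs to a safe family.*

*Proof.* If it accepts, take the codes of the reachable configurations from which it accepts, together with all codes in the accepting state. Conversely, a safe family contains no code in the rejecting state. With an existential code it contains a successor, and with a universal code it contains both. Induction on the height of the computation tree shows that the machine accepts from every reachable configuration whose code is in the family. ∎

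### 5.2 The Tables

For $j=0,1$, let $\Theta_j$ contain four *types* for each entry of list $j$, and write $\psi_\theta$ for the map belonging to type $\theta$. Add one more type $a$, with $\psi_a$ the identity. Put

$$\Theta=\{a\}\sqcup\Theta_0\sqcup\Theta_1,\qquad M=|\Theta_0|=|\Theta_1|\ge4,\qquad G=\Theta\times W.$$

Write $\theta(X)=\{\theta\}\times X$ and $\theta(w)=\theta(\{w\})$. The *type image* of an assignment on $G$ is its image on $\Theta$.

**The words.** Write $w=(u,\lambda)\in W$ as the $\ell$ bits of $u$, least significant first, followed by $\lambda$. For each $\theta$ there is a deterministic automaton that reads two such words $w,v$ in parallel and accepts exactly when $v=\psi_\theta(w)$. Its final state also determines membership of $w$ in $C$, $U_1$ and $U_2$. Its transitions depend on the position and on the machine's input, but its state set is fixed. Indeed, while reading the addresses it only has to remember:

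- the carry in $u+d$, and whether $u+d$ is zero so far;
- whether the address of $v$ so far equals $u+d$, and whether it equals zero;
- whether $u$ so far is all zeros, is all ones, or has a single one, and in the last case the corresponding initial tape symbol.

Put $N=\ell+3$. Identify $(\theta,w)\in G$ with the word

$$\theta,\ \theta,\ (\theta,w_1,v_1,r_1),\ \dots,\ (\theta,w_{\ell+1},v_{\ell+1},r_{\ell+1}),$$

where $v=\psi_\theta(w)$ and $r_i$ is the state after $i$ letters.

There will be six *checks*, indexed by $c\in\{=,0,1,U_1,U_2,C\}$. The set $Z$ consists of six controls $e_c$ and two more, $z$ and $z'$. Using new letters, identify them with the words

$$e_ce_c\cdots e_c,\qquad zz\cdots z,\qquad z'z\cdots z.$$

Only $x_1$ distinguishes $z$ from $z'$. Now $G\cup Z\subseteq\Sigma^N$ for a fixed alphabet $\Sigma$. Moreover, a word lies in $G\cup Z$ if each of its adjacent pairs occurs, at the same position, in some element of $G\cup Z$.

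**The layers.** Let $I=M\sum_{g\in G}\delta(\{g\})$, and define assignments $E_c$ on $G$ by the middle column below. Let $T_c$ be any nonnegative assignments on $G$ with the type images in the last column.

| $c$ | $E_c/M$ | Type image of $T_c$ |
|---|---|---|
| $=$ | $\sum_{w\in W}\delta(\Theta\times\{w\})$ | $M\,\delta(\Theta)$ |
| $j=0,1$ | $\sum_{w\in W}\Big(\delta(a(w))+\sum_{\theta\in\Theta_j}\delta\big(a(\psi_\theta w)\cup\theta(w)\big)\Big)$ | $\sum_{\theta\in\Theta_j}\delta(\{a,\theta\})$ |
| $U_i$ | $\sum_{w\in W}\sum_{w'\in U_i}\delta(a(\{w,w'\}))$ | $M\,\delta(\{a\})$ |
| $C$ | $\sum_{w\in C}\delta(a(w))$ | $\delta(\{a\})$ |

Let $O$ be any nonnegative assignment on $G$ with type image $M\sum_{\theta\in\Theta}\delta(\{\theta\})$. For $S\subseteq Z$ put $R=\{c:e_c\in S\}$ and

$$m_S=\begin{cases}\sum_{c\in R}E_c+\binom{|R|}2I&\text{if }z,z'\in S,\\ O&\text{if }z\in S,\ z'\notin S,\ |R|\ge2,\\ T_c&\text{if }z\in S,\ z'\notin S,\ R=\{c\},\\ 0&\text{otherwise.}\end{cases} \tag{4}$$

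Let $K$ be the total mass of $m_Z$, which bounds the other total masses. Let $F$ be the stack, and define $\phi_i=\pi_iF$. Inspection of (4) and Lemma 4 shows that $F$ is 2-monotone provided that

$$I\succeq O,\qquad E_c\succeq T_c,\qquad O\succeq T_c\qquad\text{for all }c. \tag{5}$$

We do not assume (5) in defining the tables.

**Lemma 7** *The tables do not depend on the choice of $O$ and the $T_c$. They are consistent and 2-monotone, and $\phi_i\ge0$ for $i\ge2$. Their entries are integers of $O(N)$ bits, computable in polynomial time.*

*Proof.* The tables are consistent because they are marginals of one assignment.

For $i\ge2$, the map $\pi_i$ merges $z'$ with $z$. After this merger, the layers are $\sum_{c\in R}E_c+\binom{|R|}2I$ when $z$ is present and zero otherwise. So the merged assignment has mass $E_c(L)$ on $L\cup\{z,e_c\}$, mass $I(L)$ on $L\cup\{z,e_c,e_{c'}\}$ for $c\neq c'$, positive mass on sets of controls, and no other mass. It is nonnegative and does not involve $O$ or $T_c$.

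The table $\phi_1$ is the stack, over $\Theta$, of the type images of the $m_S$, and these are prescribed. The type images satisfy the first two relations of (5) by Lemma 2(a), and the third by Lemma 2(b) with singleton parts. Hence $\phi_1$ is 2-monotone.

Finally, each of $I$ and $E_c$ is $M$ times a sum of terms $\delta(\{g_1,\dots,g_r\})$. Here $r$ is bounded, and the tuples are recognized by automata with boundedly many states. Dynamic programming counts the tuples with prescribed letters at positions $i,i+1$. All the counts are $2^{O(N)}$. ∎

### 5.3 From Acceptance to a Joint

**Lemma 8** *If $C$ belongs to a safe family, then $O$ and the $T_c$ can be chosen to satisfy (5).*

*Proof.* For each member $X$ of the family and each $j$, choose an entry of list $j$ as in Definition 1. Define sets $X_p$ for binary strings $p$ as follows. The empty string gives $C$, and $X_{pj}$ is the preimage of $X_p$ under the entry chosen for $(X_p,j)$. Put

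$$\mu_0=\sum_p4^{-|p|}\delta(X_p),\qquad \mu=\mu_0+(M-2)\,\delta(W).$$

These have total masses $2$ and $M$. Define

$$O=\sum_{\theta,X}\mu(X)\,\delta(\theta(X)),\qquad T_==\sum_X\mu(X)\,\delta(\Theta\times X),$$

$$T_{U_i}=\sum_X\mu(X)\,\delta(a(X)),\qquad T_C=\delta(a(C)).$$

To define $T_j$, take each $p$ and each of the four types $\theta$ of the entry chosen for $(X_p,j)$, and place mass $4^{-|p|-1}$ on $a(X_p)\cup\theta(X_{pj})$. Let $b_\theta$ be the total placed for type $\theta$. Then $b_\theta\le1/2$ and $\sum_{\theta\in\Theta_j}b_\theta=2$. For each $\theta\in\Theta_j$, add mass $1-b_\theta$ on $a(W)\cup\theta(W)$. All type images are now as required.

Identify each $\theta(W)$ with $W$. The trace of $T_j$ on $a(W)$ is $\mu$. Its trace on $\theta(W)$, for $\theta\in\Theta_j$, is at most

$$\sum_p4^{-|pj|}\delta(X_{pj})+\delta(W)\le\mu.$$

The traces of the other $T_c$ on each type are also at most $\mu$, since $\mu(C)\ge1$. Lemma 2(b) gives $O\succeq T_c$.

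Every focal set of $T_c$ is a union of focal sets of $E_c$. For $c=j$ this holds because it has the form $a(X)\cup\theta(\psi_\theta^{-1}X)$. For $c=U_i$ it holds because every focal set of $\mu$ meets $U_i$. The remaining cases are immediate. Since $T_c$ has total mass at most $M$, Lemma 2(a) gives $E_c\succeq T_c$. The same lemma gives $I\succeq O$. ∎

### 5.4 From a Joint to Acceptance

**Lemma 9** *If the tables have a 2-monotone joint, then $C$ belongs to a safe family.*

*Proof.* Let $F$ now be an arbitrary 2-monotone joint. Words outside $G\cup Z$ contain a null pair, so $F$ is an assignment on $G\cup Z$. In this proof we write

$$E_c=F_{\{z,z',e_c\}},\qquad T_c=F_{\{z,e_c\}},\qquad O=F_{Z\setminus\{z'\}}.$$

These layers may have negative masses. By Lemma 4 they are 2-monotone, with $E_c\succeq T_c$ and $O\succeq T_c$.

The first table fixes the type images of $O$ and $T_c$ to be those of Section 5.2. In every coordinate, the letters of $\{z,z',e_c\}$ are used by no other element of $G\cup Z$. Hence the tables fix the pair marginals of $E_c$ to be those of the $E_c$ of Section 5.2. Nullity, spanning and precision therefore carry over from that assignment whenever they concern a single pair of adjacent coordinates.

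For $X\subseteq W$ write $X^{\mathsf c}=W\setminus X$, and define

$$h(X)=\overline O\big(a(W)/a(X^{\mathsf c})\big)=M-\overline O(a(X^{\mathsf c}))\ge0.$$

We show that $\{X:h(X)>0\}$ contains $C$ and is safe.

*Step 1: $h(C)\ge1$.* The set $a(C^{\mathsf c})$ is determined by the last coordinate and is null under $E_C$. It is therefore null under $T_C$. By Lemma 1,

$$h(C)\ge\overline{T_C}\big(a(W)/a(C^{\mathsf c})\big)=1.$$

*Step 2: $h(X)=0$ if $X\cap U_i=\emptyset$.* The set $a(U_i)$ spans $a(W)$ under $E_{U_i}$, and hence under $T_{U_i}$. So $\overline O(a(X^{\mathsf c}))\ge\overline O(a(U_i))\ge\overline{T_{U_i}}(a(U_i))=M$.

*Step 3: every type carries the same function $h$.* Under $E_=$, each letter of $\kappa(\theta,w)=w$ is precise, and the sets $a(W)$ and $\theta(W)$ span each other. By Lemma 3, $a(X)$ and $\theta(X)$ span each other for every $X$. The same then holds under $T_=$, so $\overline{T_=}(a(X))=\overline{T_=}(\theta(X))$.

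Both $\overline O$ and $\overline{T_=}$ give $\theta(W)$ the value $M$, so by Lemma 1 they agree on its subsets. This applies to every type, including $a$. Therefore

$$\overline O\big(\theta(W)/\theta(X^{\mathsf c})\big)=h(X)\qquad\text{for all }\theta,X. \tag{6}$$

*Step 4: the transition inequality.* Under $E_j$, each letter of $\kappa(\theta,w)=\psi_\theta(w)$ is precise, and $a(W)$ spans $\theta(W)$ for $\theta\in\Theta_j$. By Lemma 3, $a(X^{\mathsf c})$ spans $\theta(\psi_\theta^{-1}X^{\mathsf c})$ under $E_j$, and hence under $T_j$. The type image of $T_j$ shows that $\bigcup_{\theta\in\Theta_j}\theta(W)$ spans $a(W)$ under $T_j$. Also, $\overline O$ and $\overline{T_j}$ both give $a(W)$ the value $M$, so they agree on its subsets. Using (2), subadditivity, Lemma 1 and (6),

$$\begin{aligned}h(X)&=\overline{T_j}\big(a(W)/a(X^{\mathsf c})\big)\\ &\le\sum_{\theta\in\Theta_j}\overline{T_j}\big(\theta(W)/a(X^{\mathsf c})\big)\\ &\le\sum_{\theta\in\Theta_j}\overline{T_j}\big(\theta(W)/\theta(\psi_\theta^{-1}X^{\mathsf c})\big)\\ &\le\sum_{\theta\in\Theta_j}\overline O\big(\theta(W)/\theta(\psi_\theta^{-1}X^{\mathsf c})\big)=\sum_{\theta\in\Theta_j}h(\psi_\theta^{-1}X).\end{aligned}$$

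Thus if $h(X)>0$, each list contains a map $\psi$ with $h(\psi^{-1}X)>0$. ∎

*Proof of Theorem 1.* Take $V=2\cdot3^8K$, form the tables $\phi_i^{(k)}$, and divide by their common total mass. By Lemmas 4, 5 and 7 they are consistent and $k$-monotone, all but the first are belief functions, and they are computable in polynomial time with entries of $O(N)$ bits.

If the machine accepts, Lemmas 6 and 8 give a 2-monotone stack that is a joint of the $\phi_i$. Its norm is at most $V$, so Lemma 5(II) gives a $k$-monotone joint of the $\phi_i^{(k)}$. Conversely, such a joint implies acceptance by Lemmas 5(I), 9 and 6.

This reduces $\mathcal L$ to the problem. Since $N=O(n)$, the time lower bound for $\mathcal L$ gives the stated bound for small enough $\varepsilon$. ∎

## 6 Stationary Chains

A *tile set* is a finite set together with relations specifying which tiles may be horizontal and vertical neighbors. Berger [3] proved that it is undecidable whether a given tile set tiles the plane. We may assume that some pair of tiles can be horizontal neighbors. To prove Theorem 2, we let the chain carry a row of tiles and use layers to force the existence of the next row.

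### 6.1 Rows and Layers

Let $\Delta$ consist of the tiles, a *floor* symbol $\flat$, and a *blank* $\square$. Form a directed graph in which each vertex has a lower and an upper label in $\Delta$.

- The *proper* vertices are the label pairs $(s,t)$, where $t$ is a tile and $s$ is either $\flat$ or a tile that may lie below $t$. There is a *proper* edge $(s,t)\to(s',t')$ when $t'$ may lie to the right of $t$.
- A vertex $*$ has labels $(\square,\square)$. It has a loop, and edges to and from every proper vertex.
- Each tile $t$ gives two more vertices $t^L,t^R$, with labels $(t,\square)$. The edges involving them are $*\to t^L$, $t^L\to*$, $t^R\to*$, and $t^L\to t'^R$, for all tiles $t,t'$.

A walk $\gamma$ on $N$ vertices has a lower row $\operatorname{lo}\gamma$ and an upper row $\operatorname{up}\gamma$, both in $\Delta^N$. If $N\ge3$ and $\operatorname{lo}\gamma$ has no blank, then all vertices of $\gamma$ are proper.

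Let $G$ consist of an element $a(w)$ for each $w\in\Delta^N$, and elements $b(\gamma),b'(\gamma)$ for each walk. Write them as words by tagging every letter with $a$, $b$ or $b'$. Let $Z$ consist of two new constant words $z_1,z_2$. As before, $G\cup Z$ is defined by conditions on adjacent pairs. For a nonnegative measure $\nu$ on walks, of total mass at least one, put

$$\begin{aligned}O&=\sum_\gamma\nu(\gamma)\Big(2\,\delta(\{a(\operatorname{lo}\gamma)\})+\delta(\{b(\gamma)\})+\delta(\{b'(\gamma)\})\Big),\\ T_1&=\sum_\gamma\nu(\gamma)\Big(\delta(\{a(\operatorname{lo}\gamma),b(\gamma)\})+\delta(\{a(\operatorname{lo}\gamma),b'(\gamma)\})\Big),\\ T_2&=\delta(\{a(\flat^N)\})+\sum_\gamma\nu(\gamma)\,\delta(\{a(\operatorname{up}\gamma),b(\gamma),b'(\gamma)\}).\end{aligned}$$

Let $F^\nu$ be the stack of $m_Z=O$, $m_{\{z_i\}}=T_i$ and $m_\emptyset=0$, with $K$ four times the mass of $\nu$. The table $\pi_iF^\nu$ depends only on the edge marginal of $\nu$ at position $i$. By Lemma 2(b), applied to the three tags, and Lemma 4, the stack is 2-monotone if

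$$2\operatorname{lo}\nu\ \ge\ \operatorname{up}\nu+\mathbf 1_{\flat^N}. \tag{7}$$

Here $\operatorname{lo}\nu$ and $\operatorname{up}\nu$ are the image measures on rows, and $\mathbf 1_w$ is unit mass at the row $w$.

### 6.2 Fixing the Frequencies

The table must be specified without knowing the frequencies of patterns in a tiling. We therefore pad any such frequencies up to fixed values, using periodic walks.

For a closed walk $c$, let $\langle c\rangle$ be the sum, over its starting positions, of unit mass on the walk of $N$ vertices that follows $c$ periodically. At every position, its edge marginal counts the edges of $c$.

Let $\eta$ be a nonnegative circulation on the proper edges, of total mass at most 2, and let $\eta(v)$ be the flow through vertex $v$. Put

$$\xi_\eta=\sum_{\text{proper }v\to v'}\big(2-\eta(v,v')\big)\langle v,v',*\rangle+\sum_{\text{proper }v}\eta(v)\langle v,*\rangle.$$

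Add $\eta$ to the edge marginal of $\xi_\eta$. The result is 2 on each proper edge. It is twice the proper in-degree of $v$ on $v\to*$, and twice the proper out-degree of $v$ on $*\to v$. It is thus *independent of $\eta$*.

The mass of $\xi_\eta$ is at most $R$, where $R$ is six times the number of proper edges. Put

$$\omega=R\sum_{t,t'}\langle t^L,t'^R,*\rangle+R\sum_t\langle t^L,*\rangle,\qquad \nu_\eta=\xi_\eta+\omega+R'\langle*\rangle,$$

where $R'$ is the mass of $\omega$. Every upper row of $\xi_\eta$ has mass at least $R$ under $\operatorname{lo}\omega$, so $\operatorname{up}\xi_\eta\le\operatorname{lo}\omega$. Also $\operatorname{up}(\omega+R'\langle*\rangle)=2R'\,\mathbf 1_{\square^N}$. Hence

$$2\operatorname{lo}\nu_\eta\ \ge\ \operatorname{up}\nu_\eta+2\operatorname{lo}\xi_\eta. \tag{8}$$

Define $\phi$ to be the stack $F^{\nu_0}$ for $N=2$ and $\eta=0$. There is a proper edge with both lower labels $\flat$, so (8) implies (7) in this case. Thus $\phi$ is 2-monotone. Its two marginals are equal, because it is both pair marginals of $F^{\nu_0}$ for $N=3$.

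*Proof of Theorem 2.* Take $V=18K$. The table $\phi^{(k)}$ is computable from the tile set, is $k$-monotone, and has equal marginals. We show that it has $k$-monotone joints of all lengths exactly when the plane can be tiled.

Suppose a tiling exists. Averaging its translates and taking a limit gives a translation-invariant probability measure on tilings. Restrict this measure to $N$ columns. Let $\rho$ be the law of one row, let $\sigma_1$ be the law of two consecutive rows, and let $\sigma_0$ be the law of a floor row with a $\rho$-distributed row above it. Both $\sigma_0$ and $\sigma_1$ are measures on proper walks. The edge marginal $\eta$ of their sum is a circulation of mass 2, the same at every position. Moreover,

$$2\operatorname{lo}(\sigma_0+\sigma_1)=2\cdot\mathbf 1_{\flat^N}+2\rho,\qquad \operatorname{up}(\sigma_0+\sigma_1)=2\rho.$$

By (8), the measure $\nu=\sigma_0+\sigma_1+\nu_\eta$ satisfies (7), and it has the same edge marginals as $\nu_0$. So $F^\nu$ is a 2-monotone joint of norm at most $V$, and Lemma 5(II) applies.

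Conversely, suppose $k$-monotone joints exist for all $N$. Fix $N\ge3$ and use Lemma 5(I) to obtain a 2-monotone joint for $\phi$. Its focal sets lie in $G\cup Z$. Its layers, which we again call $O,T_1,T_2$, satisfy $O\succeq T_1,T_2$ and have the pair marginals of Section 6.1 for $\nu=\nu_0$. Call a row $w$ *live* if $\overline O(\{a(w)\})>0$.

The floor row is live. Indeed, under $T_2$ the set of $a$-words beginning with $\flat$ has upper value 1, and the $a$-words in which $\flat$ is followed by a different symbol are null. So $\overline O(\{a(\flat^N)\})\ge\overline{T_2}(\{a(\flat^N)\})=1$.

Now let $w$ be live. The functions $\overline O$ and $\overline{T_1}$ agree on the set of all $a$-words, so $\overline{T_1}(\{a(w)\})>0$ by Lemma 1. Under $T_1$, the $b$-words and $b'$-words together span the $a$-words. Each letter of the map sending $a(w)$ to $w$ and $b(\gamma),b'(\gamma)$ to $\operatorname{lo}\gamma$ is precise. By Lemma 3, there is a walk $\gamma$ with $\operatorname{lo}\gamma=w$ such that $b(\gamma)$ or $b'(\gamma)$ is not null under $T_1$. By symmetry, say it is $b(\gamma)$.

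Then $b(\gamma)$ is not null under $O$. The functions $\overline O$ and $\overline{T_2}$ agree on the set of all $b$-words, so it is not null under $T_2$ either. Under $T_2$ the $a$-words span the $b$-words. Applying Lemma 3 with $\operatorname{up}$ in place of $\operatorname{lo}$ shows that $a(\operatorname{up}\gamma)$ is not null under $T_2$. Hence $\operatorname{up}\gamma$ is live.

If $w$ has no blank, then $\gamma$ is proper, so $\operatorname{up}\gamma$ is a legal row of tiles that fits above $w$. Starting from the floor, we obtain an infinite tiled strip of width $N$. Since $N$ is arbitrary, compactness gives a tiling of the plane. ∎

Each fixed length can be tested by linear programming. It follows that no computable function of a table bounds the first length at which it fails to have a joint.

## 7 Conclusion

The existence of a joint for consistent marginals on a chain can now be classified as follows.

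1. Belief functions always have a joint belief function.
2. 2-monotone marginals always have a joint that is a lower envelope of distributions.
3. For each finite $k\ge2$, deciding whether $k$-monotone marginals have a $k$-monotone joint is 2-EXPTIME-complete. The linear program over all events is optimal up to the constant in the top exponent.
4. For stationary chains, the same question is undecidable.

These results do not affect the propagation algorithm of [7], which assumes that a suitable joint is given. They limit how such a joint can be obtained. No propagation scheme running in time $2^{2^{o(N)}}$, whatever its messages, can determine whether arbitrary local assessments belong to a 2-monotone model. An efficient framework must restrict the assessments, allow the joint to leave the class, or let the marginals change slightly. Theorem 1 shows that requiring all but one assessment to be a belief function is not a sufficient restriction. Proposition 2 shows that, at order two, allowing a fixed error makes a local test sufficient.

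Two questions remain open. The alphabet in Theorem 1 is fixed but large, and we do not know the smallest alphabet for which consistency fails to guarantee a joint, or the smallest for which the problem is hard. We also do not know whether a fixed tolerance makes the problem tractable for $k\ge3$, since the proof of Proposition 2 uses a coupling theorem for order two.
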